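# On Optimal Early Stopping and Width: Frozen versus Learned Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal early stopping time of a two-layer network has been observed to rise with the width and then fall, turning near the number of informative features. We ask whether this peak really counts the features. For Gaussian initialization and equally strong features, we show that the answer is governed by sharp thresholds in a signal-to-noise ratio $\rho$. With frozen linear features, the stopping time diverges only where the width meets the input dimension, and it does so exactly when $\rho\ge 2\sqrt2-1$. When both layers are trained, the threshold is $3$ at every initialization scale. For a quadratic network with small initialization, we find the whole limiting curve. It has no peak for $\rho\le 1/2$, a finite peak strictly below the number of features for $1/2<\rho<3$, and a divergent peak exactly at the number of features for $\rho\ge3$.

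## 1 Introduction

Width and training time are two of the main ways to control the capacity of a neural network, and they interact. With noisy labels, the test risk typically falls and then rises during training, and the time at which it turns depends on the width. This dependence tells us how to retune training when a model is enlarged. It may also tell us something about the data.

**A question about the peak.** Shen, Gao and Ma (2022) define the optimal early stopping time as the first local minimum of the risk. They train two-layer ReLU networks on 20-dimensional inputs with $p=10$ informative features. The stopping time increases with the width $d$ up to about $d=p$ and decreases afterwards. They explain each side with its own linear model, under-informative for $d\le p$ and over-informative for $d\ge p$.

Both models have fixed features, and the switch between them is placed at $d=p$ by definition. Suppose instead that one architecture is trained from a random initialization at every width. Where does the peak fall, and can the number of features be read from it?

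**Frozen vs. learned features.** We answer this in three settings. The last two are in the non-lazy regime that Shen et al. leave open.

- With frozen random linear features, the stopping time diverges at the *input dimension* if and only if $\rho\ge2\sqrt2-1$ (Theorem 1).
- With both layers of a linear network trained, it diverges at $d=p$ if and only if $\rho\ge3$. Above the threshold, it equals $\log\frac{p}{|d-p|+1}$ up to a bounded error (Theorem 2).
- For a nonlinear network with a scalar label and many uninformative inputs, we compute the stopping time up to $o(1)$ as a function of $d/p$. The peak is at $d=p$ if and only if $\rho\ge3$ (Theorems 3 and 4).

The three results share a mechanism. Training splits into modes. Each mode moves from $0$ (unlearned) to $1$ (fully fitted), and its best value is $c=\rho/(1+\rho)$. The risk falls as long as the speed-weighted average of the modes is below $c$.

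A mode is delayed when the corresponding singular value of the initial weights is small. At $d=p$ the relevant Gaussian matrix is square, so its singular values reach down to zero and fresh modes keep arriving. For learned features, the speed-weighted law of the modes then tends to $\mathrm{Beta}(3/2,1/2)$. Its mean is $3/4$, which corresponds to $\rho=3$.

**Risk of the early-stopped networks.** The peak in the stopping time produces no peak in the risk. For the nonlinear network, the limiting risk at the optimal time strictly decreases with the width, including beyond $d=p$.

### 1.1 Related work

For fixed features, Advani et al. (2020), Shen et al. (2022) and Sonthalia et al. (2024) estimate the optimal stopping time, and Ali et al. (2019) bound the resulting risk. Boncoraglio and Zdeborová (2026) give a phase diagram for when early stopping helps kernel gradient flow under label noise.

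Closed-form dynamics of linear networks go back to Fukumizu (1998) and Saxe et al. (2014), and Tarmoun et al. (2021) treat unbalanced layers. Our single-mode equations are instances of theirs. Lampinen and Ganguli (2019) combine such dynamics with spiked matrix theory to study early stopping with a noisy low-rank teacher. Their theory uses an initialization aligned with the data, which removes the spread of initial singular values studied here. Stöger and Soltanolkotabi (2021) show that a small initialization produces an initial power-method phase, an idea we use. The smallest initial singular value enters their convergence bounds.

The closest works study high-dimensional gradient flow from a random initialization. Bodin and Macris (2023) derive fixed-point equations for the error curve in extensive-rank matrix denoising, assuming concentration of the relevant traces. Martin et al. (2024) analyze population gradient flow for quadratic networks, with convergence rates that depend on how the student and teacher widths compare. Martin et al. (2026a) treat the empirical loss by dynamical mean-field methods and observe overfitting along the trajectory numerically. Martin et al. (2026b) derive the alignment and learning timescales of two-layer linear networks. To our knowledge, none of these works locates the peak of the optimal stopping time or obtains the thresholds above.

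### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius inner product. Matrix $O(\cdot)$ terms refer to the operator norm. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. "With high probability" means with probability tending to one. We write $Y=O_P(1)$ if $\lim_{C\to\infty}\limsup\Pr(|Y|>C)=0$. Constants never depend on the dimensions.

## 2 Main results

There are $n$ samples with inputs $z_i\in\mathbb R^m$, and $p\le m$ informative features. The hidden layer $W\in\mathbb R^{m\times d}$ starts at
$$W(0)=\alpha G/\sqrt m,$$
where $G$ is standard Gaussian and independent of the data. Label noise is independent $\mathcal N(0,\sigma^2)$. Each setting has an excess risk $R(t)$ and a fixed signal-to-noise ratio $\rho>0$. We put
$$c=\frac{\rho}{1+\rho},\qquad t_{\rm opt}=\inf\{t\ge0:R'(t)\ge0\},\qquad L=\frac{m}{|d-m|+1}.$$

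### 2.1 Frozen features

Let the input matrix $Z\in\mathbb R^{n\times m}$ be whitened, so that $Z^\top Z=nI$. The labels are $y_i=\langle Pz_i,\theta^*\rangle+\epsilon_i$, where $P\in\mathbb R^{p\times m}$ is a uniformly random semi-orthogonal matrix. We keep $W=W(0)$ and run gradient flow on $\frac1{2n}\|y-ZW\beta\|^2$ from $\beta(0)=0$. Set
$$R(t)=\mathbb E_{P,\epsilon}\|W\beta(t)-P^\top\theta^*\|^2,\qquad \rho=\frac{n\|\theta^*\|^2}{m\sigma^2}.$$
We call this setting $\mathcal S_{\rm frozen}$.

**Theorem 1 (Stopping time with frozen features).** *In $\mathcal S_{\rm frozen}$, fix $\alpha>0$ and let $m\to\infty$ with $d/m\to\psi\in(0,\infty)$.*

1. *If $\psi\ne1$ or $\rho<2\sqrt2-1$, then $t_{\rm opt}=O_P(1)$.*
2. *If $\psi=1$ and $\rho\ge2\sqrt2-1$, then $t_{\rm opt}\to\infty$ in probability.*
3. *If $\psi=1$ and $\rho>2\sqrt2-1$, then $\log t_{\rm opt}=2\log L+O_P(1)$.*

Thus **with frozen random linear features, a divergent peak marks the input dimension.** The number $p$ plays no role.

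### 2.2 Learned features in a linear network

We now train the hidden layer, which is shared by $k$ labels. Here $p=m$. The label matrix is $Y=Z\Theta+E$, where $E$ is the noise and $\Theta\in\mathbb R^{p\times k}$ has independent $\mathcal N(0,\tau^2)$ entries. We choose the unit of the labels so that $k(\tau^2+\sigma^2/n)=1$.

Both layers follow gradient flow on $\frac1{2n}\|Y-ZWB\|_F^2$, with $B(0)=0$. The matrix $Z$ is deterministic and need only be approximately whitened. Set
$$R(t)=\|W(t)B(t)-\Theta\|_F^2,\qquad \rho=\frac{n\tau^2}{\sigma^2},\qquad \eta=\sqrt{p/k}+\|Z^\top Z/n-I\|.$$
This is the realized risk, with no expectation taken. We call this setting $\mathcal S_{\rm lin}$.

**Theorem 2 (Stopping time with learned linear features).** *In $\mathcal S_{\rm lin}$, fix any $\alpha>0$ and let $p\to\infty$ with $d/p\to\psi\in(0,\infty)$ and $\eta\to0$.*

1. *If $\psi\ne1$ or $\rho<3$, then $t_{\rm opt}=O_P(1)$.*
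2. *If $\psi=1$ and $\rho\ge3$, then $t_{\rm opt}\to\infty$ in probability.*
3. *There is $K=K(\alpha)$ such that, if $\psi=1$, $\rho>3$ and $\eta L^K\to0$, then*
$$t_{\rm opt}=\log\frac{p}{|d-p|+1}+O_P(1).$$

So **training the hidden layer moves the threshold to $3$, however large the initialization is.** A large $\alpha$ makes most modes lazy. But the modes that decide the peak start close to zero for every fixed $\alpha$.

**Remark 1.** For whitened inputs the loss is $\frac12\|Z^\top Y/n-WB\|_F^2$ plus a constant, and $Z^\top Y/n-\Theta$ has independent Gaussian entries. By transposition, Theorem 2 also covers $p$ labels and $m\gg p$ inputs, with the first layer started at zero and the second layer Gaussian. The peak is then at the rank $p$, far below the input dimension.

**Remark 2.** Suppose $W(0)$ is instead $\alpha$ times a semi-orthogonal matrix. All modes in Lemma 1 below then move together, and the limiting stopping time does not depend on $d$. In these two settings the peak is therefore caused by the conditioning of the initialization.

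### 2.3 Learned features in a nonlinear network

Let the inputs be independent $\mathcal N(0,I_m)$ vectors. Fix a semi-orthogonal $P\in\mathbb R^{p\times m}$ and $\theta>0$, and put $\Pi=P^\top P$. With $w_j$ the columns of $W$, the labels and the network are
$$y_i=\frac{\theta}{\sqrt2}\big(\|Pz_i\|^2-p\big)+\epsilon_i,\qquad f_W(z)=\frac1{\sqrt2}\sum_{j=1}^d\big(\langle w_j,z\rangle^2-\|w_j\|^2\big).$$
We run gradient flow on $\frac1{4n}\sum_i(y_i-f_W(z_i))^2$. The realized excess risk and the signal-to-noise ratio are
$$R(t)=\|WW^\top-\theta\Pi\|_F^2,\qquad \rho=\frac{n\theta^2}{m\sigma^2}-\frac12 .$$
The condition $\rho>0$ is the usual condition for the features to produce spectral outliers. We choose the unit of the labels so that $\theta+\frac{m\sigma^2}{2n\theta}=1$.

The setting $\mathcal S_{\rm quad}$ is the limit
$$p\to\infty,\quad d/p\to\psi\in(0,\infty),\quad m/p\to\infty,\quad \log m=o(p),\quad n\ge m^6,$$
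with $\alpha=(p/m)^\gamma$ for a fixed $\gamma\ge1+c^{-2}$. Since $\rho$ is fixed, this is a regime of many samples with very noisy labels. Put $a=\alpha\sqrt{p/m}$, which does not depend on the width.

**Theorem 3 (Stopping time with learned nonlinear features).** *In $\mathcal S_{\rm quad}$, if $\psi=1$ and $\rho\ge3$, then $t_{\rm opt}-\log(1/a)\to\infty$ in probability. In every other case,*
$$t_{\rm opt}-\log\frac1a\ \longrightarrow\ T_\rho(\psi):=\frac12\log\frac{(1+\rho)\,u}{\sqrt\psi\,(1-u^2)^2}$$
*in probability, where $u$ is the unique root in $(0,1)$ of*
$$(1+\rho)\big(1-u\sqrt\psi\big)\big(1-u/\sqrt\psi\big)=(1-u^2)^2. \tag{1}$$

**Theorem 4 (Location of the peak).**

1. *If $\rho\le1/2$, then $T_\rho$ is strictly decreasing on $(0,\infty)$.*
2. *If $1/2<\rho<3$, then $T_\rho$ is strictly increasing on $(0,\psi_*)$ and strictly decreasing on $(\psi_*,\infty)$. Here*
$$\psi_*=\frac{3v-1}{v^2(3-v)}<1,$$
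*and $v\in(1/3,1)$ solves $(1+\rho)(1+v)(3-v)=16v$.*
3. *If $\rho\ge3$, then $T_\rho$ is strictly increasing on $(0,1)$ and strictly decreasing on $(1,\infty)$. As $\psi\to1$,*
$$T_\rho(\psi)=\log\frac1{|\psi-1|}+O(1)\quad(\rho>3),\qquad T_3(\psi)=\frac23\log\frac1{|\psi-1|}+O(1).$$

Hence **the peak counts the features exactly when $\rho\ge3$, undercounts them when $1/2<\rho<3$, and is absent when $\rho\le1/2$.** The decreasing trend on the over-informative side holds at every $\rho>0$. The increasing trend on the under-informative side requires enough signal. The formula gives the following values.

| $\rho$ | 0.6 | 0.75 | 1 | 1.5 | 2 | $\ge3$ |
|---|---|---|---|---|---|---|
| peak location $d/p$ | 0.225 | 0.470 | 0.718 | 0.926 | 0.985 | 1 |

Intuitively, widening a narrow network spreads out its initial singular values, so fast modes get faster and slow modes get slower. With little noise it pays to wait for the slow modes. With much noise, the fast modes overfit first and force an earlier stop.

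## 3 Risk of the early-stopped networks

**Proposition 1.** *In $\mathcal S_{\rm quad}$, exclude the case $\psi=1$, $\rho\ge3$. Then $R(t_{\rm opt})/p$ converges in probability to*
$$\theta^2-c^2+\min_{0<x<\min(1,\psi)}\left[(x-c)^2+\frac{x^2(1-x)^2}{\psi-x^2}\right].$$
*This limit strictly decreases in $\psi$ and tends to $\theta^2-c^2$ as $\psi\to\infty$.*

Here $x$ is the average progress of the $p$ modes, and the last term is their variance. Extra width helps beyond $d=p$ because it synchronizes the modes, so that one stopping time suits all of them. By Lemma 4 below, $\theta^2-c^2$ is the limiting risk per feature of an oracle that optimally rescales the $p$ empirical feature directions.

## 4 Conclusion and future work

A single randomly initialized architecture can produce both the rise and the fall of the optimal stopping time. When the features are learned, the turning point equals the number of features precisely from a sharp signal-to-noise threshold onwards.

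Our results assume equally strong features and linear or quadratic activations. We report no experiments, and we do not prove that the same mechanism drives the ReLU experiment of Shen et al. The condition $n\ge m^6$ is not optimized. It would be interesting to treat much smaller samples, and to decide whether groups of features with different strengths produce several peaks.

## A Deferred proofs

The standard random matrix facts that we use are collected in Lemma 7.

### A.1 Proofs of Theorems 1 and 2

We first reduce both settings to scalar modes. Let $s_i$, $i\le\min(m,d)$, be the singular values of $G/\sqrt m$. With $\delta=\alpha^2s^2$, define $g(t,s)$ by $g(0,s)=0$ and
$$\partial_tg=\delta(1-g)\ \text{ in }\mathcal S_{\rm frozen},\qquad \partial_tg=(1-g)\sqrt{4g^2+\delta^2}\ \text{ in }\mathcal S_{\rm lin}.$$
With $\mu_\psi$ the Marchenko–Pastur measure of Lemma 7(a), put
$$\Phi(t)=\sum_i(g(t,s_i)-c)\,\partial_tg(t,s_i),\qquad \phi(t)=\int(g-c)\,\partial_tg\,d\mu_\psi(s).$$

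**Lemma 1.** *In $\mathcal S_{\rm frozen}$, $R'(t)=2(1+\rho)\sigma^2\Phi(t)/n$. In $\mathcal S_{\rm lin}$, there is $C=C(\alpha,\psi)$ such that, with high probability,*
$$|R'(t)-2\Phi(t)|\le Cm\eta e^{Ct}\quad\text{whenever } C\eta e^{Ct}\le1. \tag{2}$$

*Proof.* In $\mathcal S_{\rm frozen}$,
$$W\beta(t)=(I-e^{-tWW^\top})(P^\top\theta^*+Z^\top\epsilon/n).$$
The two vectors in the last factor are independent and centered, with covariances $(\rho\sigma^2/n)I$ and $(\sigma^2/n)I$. Each mode therefore contributes $(\sigma^2/n)[\rho(1-g)^2+g^2]$ to the risk. Differentiating gives the first claim.

In $\mathcal S_{\rm lin}$, put $\Sigma=Z^\top Z/n$ and $\hat\Theta=Z^\top Y/n$. The $k$ pairs of corresponding columns of $\Theta$ and $\hat\Theta$ are independent Gaussian vectors. Lemma 7(d) gives, with high probability,
$$\hat\Theta\hat\Theta^\top=I+O(\eta),\qquad \Theta\hat\Theta^\top=cI+O(\eta).$$
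Write $\hat\Theta=\Lambda U$ with $\Lambda=(\hat\Theta\hat\Theta^\top)^{1/2}$ and $UU^\top=I$. Then $\Lambda=I+O(\eta)$ and $\Theta U^\top=cI+O(\eta)$. By uniqueness of solutions, $B=\tilde BU$, where
$$\dot W=(\Lambda-\Sigma W\tilde B)\tilde B^\top,\qquad \dot{\tilde B}=W^\top(\Lambda-\Sigma W\tilde B).$$
Moreover, $R=\|W\tilde B-\Theta U^\top\|_F^2$ plus a constant.

Replace $(\Lambda,\Sigma,\Theta U^\top)$ by $(I,I,cI)$. In the singular bases of $W(0)$, this ideal system splits into
$$\dot w=b(1-wb),\qquad \dot b=w(1-wb),\qquad w(0)=\alpha s_i,\quad b(0)=0.$$
The quantity $w^2-b^2=\delta$ is conserved. Hence $g=wb$ satisfies $w^2+b^2=\sqrt{4g^2+\delta^2}$ and solves the stated equation. The ideal risk thus has derivative $2\Phi$. By Lemma 7(b), the ideal weights are bounded in operator norm uniformly in time.

Within operator distance one of the ideal solution, the two vector fields differ by $O(\eta)$ and have dimension-free Lipschitz constants. By Grönwall's inequality, the solutions differ by at most $C\eta e^{Ct}$ while this bound is at most one. Finally, $R'$ is the trace of an $m\times m$ matrix that is polynomial in $W,\tilde B,\Lambda,\Sigma,\Theta U^\top$ and their transposes. Enlarging $C$ gives (2). ∎

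Small singular values are described by the following quantities.

| | $\ell(t)$ | $\chi(t)$ | $g_*(x)$ | $c_*$ |
|---|---|---|---|---|
| $\mathcal S_{\rm frozen}$ | $1/(\alpha\sqrt t)$ | $1/(2t)$ | $1-e^{-x^2}$ | $1-2^{-3/2}$ |
| $\mathcal S_{\rm lin}$ | $2e^{-t}/\alpha$ | $1$ | $x^2/(1+x^2)$ | $3/4$ |

The condition $c\ge c_*$ means $\rho\ge2\sqrt2-1$ in the first row and $\rho\ge3$ in the second. In both rows,
$$\int_0^\infty(g_*(x)-c_*)\,xg_*'(x)\,dx=0. \tag{3}$$
For the first row this follows by rescaling $x$. For the second, use $\int_0^\infty x^2(1+x^2)^{-2}dx=\pi/4$ and $\int_0^\infty x^4(1+x^2)^{-3}dx=3\pi/16$. Put $I_*=\frac2\pi\int_0^\infty xg_*'(x)\,dx>0$.

**Lemma 2.** *Write $\ell=\ell(t)$ and $\chi=\chi(t)$.*

*(a) As $t\to\infty$, $g(t,\ell x)\to g_*(x)$ and $(\partial_tg)(t,\ell x)/\chi\to xg_*'(x)$, uniformly for bounded $x$. For $t\ge1$ and $\ell x\le3$, we have $0\le(\partial_tg)(t,\ell x)/\chi\le C/(1+x^2)$.*

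*(b) If $\psi=1$, then $\phi(t)/(\chi\ell)\to(c_*-c)I_*$ as $t\to\infty$.*

*(c) If $\psi=1$ and $c\ge c_*$, then $\phi(t)<0$ for every $t\ge0$.*

*Proof.* (a) In $\mathcal S_{\rm frozen}$ both limits are identities, and the bound follows. In $\mathcal S_{\rm lin}$, the odds $r=g/(1-g)$ satisfy $\dot r^2=4r^2+\delta^2(1+r)^2$. With $\lambda=\sqrt{4+\delta^2}$, this gives $\ddot r=\lambda^2r+\delta^2$, $r(0)=0$ and $\dot r(0)=\delta$. Therefore
$$\frac r\delta=\frac{\sinh\lambda t}{\lambda}+\delta\,\frac{\cosh\lambda t-1}{\lambda^2}. \tag{4}$$
Substituting $\delta=4e^{-2t}x^2$ gives $r\to x^2$, and both limits follow. For $t\ge1$, (4) gives $r\ge\delta e^{2t}/8=x^2/2$. The bound then follows from $\partial_tg\le\lambda/(1+r)$.

(b) The density of $\mu_1$ is $f(s)=\frac1\pi\sqrt{(4-s^2)_+}$. Substitute $s=\ell x$, and apply dominated convergence and (3).

(c) We have $\phi(0)=-c\alpha^2<0$. Fix $t>0$ and define $x=x(s)$ by $g(t,s)=g_*(x)$. This is an increasing bijection of $(0,\infty)$, by (4) in the learned case. Changing variables,
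$$\phi(t)=\int_0^\infty(g_*(x)-c)\,\Omega(x)\,xg_*'(x)\,dx,\qquad \Omega=f(s)\frac{\partial_tg}{x\,\partial_sg}.$$
We claim that $\Omega$ is nonincreasing. In $\mathcal S_{\rm frozen}$ it equals $f(s)\ell/(2t)$, so the claim is clear.

In $\mathcal S_{\rm lin}$, differentiate the identity
$$t=\int_0^g\frac{dy}{(1-y)\sqrt{4y^2+\delta^2}}$$
with respect to $\delta$. This gives
$$s\,\partial_sg=2J\,\partial_tg,\qquad J=\int_0^t\frac{dt'}{1+4(g(t',s)/\delta)^2}.$$
Hence $\Omega=f(s)s/(2xJ)$. The function $v=g/\delta$ solves $\dot v=(1-\delta v)\sqrt{1+4v^2}$ with $v(0)=0$. By comparison it decreases in $\delta$, so $J$ increases in $s$. Also $x^2/\delta=r/\delta$ increases in $\delta$ by (4), so $s/x$ decreases. This proves the claim.

The function $\Omega$ is continuous, positive for $s<2$, and zero for $s\ge2$. Choose $x_0$ with $g_*(x_0)=c_*$. By $c\ge c_*$ and (3),
$$\phi(t)\le\int_0^\infty(g_*(x)-c_*)\big(\Omega(x)-\Omega(x_0)\big)\,xg_*'(x)\,dx<0.\qquad∎$$

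The height of the peak requires control of the singular values down to scale $1/L$. We obtain it from a loop equation, a standard route to local laws (see Bourgade et al., 2022).

**Lemma 3.** *Let $S(\ell)=\sum_i\ell^2/(\ell^2+s_i^2)$ and $q(\ell)=\ell(\sqrt{\ell^2+4}-\ell)/2$. For all $m,d$ and $\ell>0$,*
$$\mathbb E\big(S(\ell)-mq(\ell)\big)^2\le4(|d-m|+1)^2.$$

*Proof.* First let $d=m$. Put $\zeta=\ell^2$, $M=GG^\top/m$ and $Q=(M+\zeta I)^{-1}$, so that $S=\zeta\operatorname{tr}Q$ and $\langle G,QG\rangle=m(m-S)$. Differentiation in the entries of $G$ gives
$$\operatorname{div}(QG)=S^2/\zeta-\operatorname{tr}MQ^2,\qquad \langle\nabla S,QG\rangle=-2\zeta\operatorname{tr}MQ^3.$$
Gaussian integration by parts, applied to $\varphi(S)QG$, yields
$$\mathbb E\big[(S^2+\zeta mS-\zeta m^2)\varphi(S)\big]=\mathbb E\big[\varphi(S)\,\zeta\operatorname{tr}MQ^2+2\varphi'(S)\,\zeta^2\operatorname{tr}MQ^3\big].$$
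The quadratic on the left is $(S-S_0)(S+S_1)$, where $S_0=mq(\ell)$ and $S_1=S_0+\zeta m$. Choose $\varphi(S)=(S-S_0)/(S+S_1)$. Both $\zeta\operatorname{tr}MQ^2$ and $\zeta^2\operatorname{tr}MQ^3$ lie in $[0,S]$, and
$$|\varphi(S)|S\le|S-S_0|,\qquad 2\varphi'(S)S\le\frac{4S_1S}{(S+S_1)^2}\le1.$$
Thus $\mathbb E(S-S_0)^2\le\mathbb E|S-S_0|+1$, which implies $\mathbb E(S-S_0)^2\le4$.

For general $d$, add or delete $|d-m|$ columns. By interlacing, $\zeta\operatorname{tr}Q$ changes by at most $|d-m|$. Discarding zero eigenvalues changes it by at most $|d-m|$ again. The triangle inequality in $L^2$ finishes the proof. ∎

*Proof of Theorems 1 and 2.* By Lemma 7(a,b), $\Phi/m\to\phi$ in probability, uniformly on bounded time intervals.

**Parts 1 and 2.** If $\psi\ne1$, the support of $\mu_\psi$ avoids zero. For some finite $t$, we then have $g>c$ on the whole support, so $\phi(t)>0$. If $\psi=1$ and $c<c_*$, such a $t$ exists by Lemma 2(b). In both cases Lemma 1 gives $t_{\rm opt}\le t$ with high probability. If $\psi=1$ and $c\ge c_*$, Lemmas 1 and 2(c) give $R'<0$ on any fixed interval with high probability.

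**Part 3.** Now $\psi=1$, $c>c_*$ and $L\to\infty$. Take any sequence $h\to\infty$ with $h\le\sqrt L$. Define $t^\pm$ by
$$\ell(t^-)=h/L,\qquad \ell(t^+)=1/(hL).$$
It suffices to show that $t^-\le t_{\rm opt}\le t^+$ with high probability. Since $h$ may diverge arbitrarily slowly, this gives $\log\ell(t_{\rm opt})=-\log L+O_P(1)$, which is the claim in both settings.

*Lower bound.* We first show that
$$\sup_{\sqrt h/L\le\ell\le1}\left|\frac{S(\ell)}{mq(\ell)}-1\right|\to0\quad\text{in probability}. \tag{5}$$
Fix $\vartheta\in(0,1)$. As $q(\ell)\ge\ell/2$ on $(0,1]$, Lemma 3 bounds the probability of a relative error above $\vartheta$ by $16/(\vartheta L\ell)^2$. Sum this over the grid $\ell=(1+\vartheta)^{-j}$, down to its first point below $\sqrt h/L$. The sum is $O(1/(\vartheta^3h))$. Both $S$ and $q$ increase, while $q(\ell)/\ell$ decreases. So the relative error between grid points is $O(\vartheta)$, which proves (5).

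Next we claim that
$$\sup_{1\le t\le t^-}\frac{|\Phi(t)/m-\phi(t)|}{\chi(t)\ell(t)}\to0\quad\text{in probability}. \tag{6}$$
By passing to subsequences, we may assume that (5) and the Marchenko–Pastur convergence hold almost surely, and that eventually $\max_is_i\le3$. Fix such an outcome and any times $t_m\in[1,t^-]$. Bounded subsequences are covered by the uniform convergence above.

Suppose then that $t_m\to\infty$. Put $\ell=\ell(t_m)$ and $x_i=s_i/\ell$, and define finite measures on the compact space $[0,\infty]$ by
$$\nu_m=\frac1{m\ell}\sum_i\frac{\delta_{x_i}}{1+x_i^2},$$
where $\delta_x$ is a point mass. For each fixed $b>0$, (5) gives
$$\int\frac{b^2(1+x^2)}{b^2+x^2}\,d\nu_m=\frac{S(b\ell)}{m\ell}\to b.$$
These integrals determine a finite measure, since expanding in $b^2-1$ recovers all moments of $1/(1+x^2)$. Hence $\nu_m$ converges weakly to $\frac2\pi\frac{dx}{1+x^2}$, which has no mass at infinity.

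By Lemma 2(a), the functions $(1+x^2)(g-c)\partial_tg/\chi$, evaluated at $(t_m,\ell x)$, converge locally uniformly. They are uniformly bounded on the supports of $\nu_m$. Therefore $\Phi(t_m)/(m\chi\ell)\to(c_*-c)I_*$. With Lemma 2(b), this proves (6).

Lemma 2(b,c) shows that $\phi/(\chi\ell)$ is at most a negative constant on $[1,\infty)$. So, for some $c_1>0$, with high probability $\Phi\le-c_1m\chi\ell$ on $[1,t^-]$. The interval $[0,1]$ was treated in part 2. This proves $t_{\rm opt}\ge t^-$ in $\mathcal S_{\rm frozen}$. In $\mathcal S_{\rm lin}$ we have $t^+\le2\log L+O(1)$. For large enough $K$, the error in (2) is therefore $o(me^{-t})$ uniformly on $[0,t^+]$, and the same conclusion holds.

*Upper bound.* By Lemma 7(c), with high probability
$$\min_is_i\ge\frac1{\sqrt hL}=\sqrt h\,\ell(t^+).$$
Lemma 2(a) and monotonicity of $g$ in $s$ give $g(t^+,s_i)\ge(1+c)/2$ for all $i$. Thus $\Phi(t^+)>0$, which settles $\mathcal S_{\rm frozen}$.

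In $\mathcal S_{\rm lin}$, every mode at time $t^+$ also satisfies $\partial_tg\ge2g(1-g)\ge1-g\ge e^{-\lambda t^+}$, with $\lambda$ bounded. Hence $\Phi(t^+)\ge c_2me^{-Ct^+}$ for some $c_2>0$. For large enough $K$, this dominates the error in (2). ∎

### A.2 Proof of Theorem 3

In this section $\eta=\sqrt{p/m}$, so $\alpha=\eta^{2\gamma}$ and $a=\alpha\eta$. Define
$$H_i=\frac{z_iz_i^\top-I}{\sqrt2},\qquad A=\frac1n\sum_iy_iH_i,\qquad \mathcal M(S)=\frac1n\sum_i\langle H_i,S\rangle H_i .$$
The flow and the risk derivative are
$$\dot W=AW-\mathcal M(WW^\top)W,\qquad R'=4\big\langle(WW^\top-\theta\Pi)W,\dot W\big\rangle. \tag{7}$$
Put $\omega^2=m\sigma^2/(2n)$. Our normalization gives
$$\theta=\frac{1+c}2,\qquad \omega^2=\theta(1-\theta),\qquad 2\omega=\sqrt{1-c^2}.$$
Fix $\kappa$ with $\sqrt{1-c^2}<\kappa<1-c^2/2$. Then $(2\gamma-2)(1-\kappa)>1$.

We need a growing-rank form of the usual outlier formulas (Benaych-Georges and Nadakuditi, 2011).

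**Lemma 4.** *With high probability, the following hold.*

*(a) $\|\mathcal M(S)-S\|\le\eta\|S\|$ for all symmetric $S$.*

*(b) The top $p$ eigenvalues of $A$ are $1+O(\eta)$, and the others lie in $[-\kappa,\kappa]$.*

*(c) The matrix $V\in\mathbb R^{m\times p}$ of top eigenvectors satisfies $\theta V^\top\Pi V=cI+O(\eta)$. Also $\operatorname{tr}(\Pi A)=p(\theta+O(\eta))$.*

*Proof.* View $\mathcal M$ as an operator on symmetric matrices with the Frobenius inner product. It has mean $\mathrm{Id}$, and
$$\mathbb E\|\mathcal M-\mathrm{Id}\|_{HS}^2\le\mathbb E\|H_1\|_F^4/n=O(m^{-2}).$$
Since $p\to\infty$, with high probability $\|\mathcal M-\mathrm{Id}\|_{HS}\le\sqrt p/m$. Using $\|S\|_F\le\sqrt m\|S\|$ gives (a), and the same bound for $\mathcal M^{1/2}$.

Given the inputs, $\frac1n\sum_i\epsilon_iH_i$ is Gaussian with covariance $(\sigma^2/n)\mathcal M$. We may write it as $\mathcal M^{1/2}(\Xi)$, where $\Xi$ is a GOE matrix with off-diagonal variance $\omega^2/m$. Since $\|\Xi\|\to2\omega$,
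$$A=\theta\Pi+\Xi+O(\eta).$$
By Weyl's inequalities, all but the top $p$ eigenvalues lie in $[-\kappa,\kappa]$.

Choose coordinates with $\Pi=\operatorname{diag}(I_p,0)$ and split $\Xi$ into blocks. Then $\Xi_{11}=O(\eta)$, which gives the trace claim. The matrix $Q=(I-\Xi_{22})^{-1}$ is bounded and independent of $\Xi_{21}$. The semicircle law on $[-2\omega,2\omega]$ integrates $(1-\lambda)^{-1}$ to $1/\theta$ and $(1-\lambda)^{-2}$ to $1/(c\theta)$. Lemma 7(d,e) therefore gives
$$\Xi_{12}Q\,\Xi_{21}=(1-\theta)I+O(\eta),\qquad \Xi_{12}Q^2\Xi_{21}=\frac{1-\theta}{c}I+O(\eta).$$
Here replacing the dimension $m-p$ by $m$ costs only $O(\eta^2)$.

It follows that $\tilde V=\binom{I}{Q\Xi_{21}}$ satisfies $(A-I)\tilde V=O(\eta)$ and $\tilde V^\top\tilde V=(\theta/c)I+O(\eta)$. Put $V_0=\tilde V(\tilde V^\top\tilde V)^{-1/2}$. Its columns are orthonormal, and
$$(A-I)V_0=O(\eta),\qquad \theta V_0^\top\Pi V_0=cI+O(\eta).$$
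The min-max principle for $(A-I)^2$ gives $p$ eigenvalues within $O(\eta)$ of one, which proves (b). By the spectral gap, $(I-VV^\top)V_0=O(\eta)$. So $V$ is within $O(\eta)$ of $V_0$ times an orthogonal matrix, which proves (c). ∎

For $\zeta>0$, now write $g=s^2/(s^2+\zeta)$ and define
$$\mathcal E(\zeta)=\theta^2+\int(g^2-2cg)\,d\mu_\psi,\qquad \Psi(\zeta)=\zeta\int(g-c)g(1-g)\,d\mu_\psi .$$
Then $\mathcal E'(\zeta)=-2\Psi(\zeta)/\zeta^2$. The function $\Psi$ extends continuously to $\zeta=\infty$, with value $-c\psi<0$.

**Lemma 5.** *Let $\zeta(t)=(ae^t)^{-2}$ and fix $\zeta_1>0$. Define $t_0,t_1$ by $\alpha e^{t_0}=\eta^2$ and $\zeta(t_1)=\zeta_1$. With high probability, $R'<0$ on $[0,t_0]$. Uniformly on $[t_0,t_1]$,*
$$R(t)/p=\mathcal E(\zeta(t))+o_P(1),\qquad \zeta(t)R'(t)/(4p)=\Psi(\zeta(t))+o_P(1).$$

*Proof.* Condition on data satisfying Lemma 4. Then
$$\Gamma_0:=V^\top W(0)=a\tilde G/\sqrt p,$$
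where $\tilde G$ is a $p\times d$ standard Gaussian matrix. With high probability, $\|W(0)\|\le2\alpha$ and $\|\Gamma_0\|=O(a)$. Since $t_1=O(\log(1/\eta))$, we have $\eta t_1\to0$ and $\|e^{tA}\|\le2e^t$ on $[0,t_1]$.

*The interval $[0,t_0]$.* While $\|W(t)\|\le5\alpha e^t$, Duhamel's formula gives
$$W(t)=e^{tA}W(0)+O(\alpha^3e^{3t}). \tag{8}$$
The right side has norm at most $(4+o(1))\alpha e^t$, so (8) holds up to $t_0$. Put $D_t=e^{-2t}e^{tA}\Pi Ae^{tA}$. The derivative in (7) is the trace of a $d\times d$ matrix, and $\alpha^4e^{4t}\le\eta^2a^2e^{2t}$. Hence
$$R'(t)=a^2e^{2t}\Big[-\frac{4\theta}p\operatorname{tr}(G^\top D_tG)+O(p\eta^2)\Big]. \tag{9}$$

The function $e^{2t}\operatorname{tr}D_t=\operatorname{tr}(\Pi Ae^{2tA})$ starts at $p(\theta+o(1))$. Its derivative is
$$2\operatorname{tr}(\Pi A^2e^{2tA})\ge(2-o(1))e^{2t}\operatorname{tr}(V^\top\Pi V).$$
As $c\le\theta\le1$, integration gives $\operatorname{tr}D_t\ge(c-o(1))p$.

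Let $\xi_t=\operatorname{tr}(G^\top D_tG)-d\operatorname{tr}D_t$. Both $D_t$ and $\dot D_t$ have Frobenius norm $O(\sqrt p)$. So $\xi_0$ and $\dot\xi_t$ are centered with variance $O(dp)$, and
$$\mathbb E\sup_{t\le t_0}|\xi_t|\le\mathbb E|\xi_0|+\int_0^{t_0}\mathbb E|\dot\xi_t|\,dt=O(p\log m)=o(p^2).$$
Thus (9) is negative throughout $[0,t_0]$ with high probability.

*The interval $[t_0,t_1]$.* The matrix
$$\Gamma(t)=e^t\Gamma_0\big(I+e^{2t}\Gamma_0^\top\Gamma_0\big)^{-1/2}$$
solves $\dot\Gamma=\Gamma-\Gamma\Gamma^\top\Gamma$, and $\|\Gamma\|\le\min(1,Cae^t)$. By Lemma 4, $V\Gamma$ solves the flow in (7) up to a residual $O(\eta ae^t)$.

Put $r(t)=\|W-V\Gamma\|/(ae^t)$. Note that $ae^{t_0}=\eta^3$. By (8) and Lemma 4(b),
$$W(t_0)-V\Gamma(t_0)=O\big(\eta^4t_0+\alpha e^{\kappa t_0}+\eta^6\big).$$
Since $\alpha e^{\kappa t_0}=\eta^{2+(2\gamma-2)(1-\kappa)}=o(\eta^3)$, we obtain $r(t_0)=o(1)$.

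While $r\le1$, the cubic term has Lipschitz constant $O(a^2e^{2t})$ between the two paths. Also $\|A\|\le1+C\eta$. The upper right derivative of $r$ therefore satisfies
$$\dot r\le C(\eta+a^2e^{2t})r+C\eta.$$
As $\int_{t_0}^{t_1}a^2e^{2t}dt\le1/(2\zeta_1)$, Grönwall's inequality gives $r=o(1)$ uniformly on $[t_0,t_1]$.

The nonzero eigenvalues of $\Gamma\Gamma^\top$ are $g_i=s_i^2/(s_i^2+\zeta(t))$, where $s_i$ are the singular values of $\tilde G/\sqrt p$. Substituting $W=V\Gamma+o(ae^t)$ and using Lemma 4(c), we get
$$R=p\theta^2+\sum_i(g_i^2-2cg_i)+o(p),\qquad R'=4\sum_i(g_i-c)g_i(1-g_i)+o(p/\zeta(t)).$$
The functions $g^2-2cg$ and $\zeta(g-c)g(1-g)$ are jointly continuous for bounded $s$ and $\zeta\in[\zeta_1,\infty]$. Lemma 7(a,b) now gives both uniform limits. ∎

It remains to find the sign of $\Psi$. Define
$$x=\int g\,d\mu_\psi,\qquad v=x/\psi,\qquad u=\sqrt{xv},\qquad F(x,v)=\frac{(1-x)(1-v)}{(1-xv)^2}.$$
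As $\zeta$ decreases from $\infty$ to $0$, $x$ increases from $0$ to $\min(1,\psi)$.

**Lemma 6.** *We have $\zeta=(1-x)(1-v)/v$ and*
$$\mathcal E=\theta^2-c^2+(x-c)^2+\frac{x^2(1-x)^2}{\psi-x^2}. \tag{10}$$
*If $\psi=1$ and $c\ge3/4$, then $\Psi<0$ on $(0,\infty]$. Otherwise $\Psi$ has a unique zero $\zeta_*$, characterized by $F=1-c$. It is negative for $\zeta>\zeta_*$ and positive for $\zeta<\zeta_*$.*

*Proof.* The formula for $\zeta$ is Lemma 7(a). Since $\zeta\,\partial_\zeta g=g^2-g$,
$$\int g^2d\mu_\psi=x+\zeta\frac{dx}{d\zeta}=x-\frac{x(1-x)(\psi-x)}{\psi-x^2}=x^2+\frac{x^2(1-x)^2}{\psi-x^2}.$$
This proves (10). Differentiating gives
$$\frac12\frac{d\mathcal E}{dx}=1-c-F(x,x/\psi),$$
and $\Psi$ has the same sign as this expression.

Summing $x^j+v^j\ge2u^j$ over $j\ge1$ gives $\frac x{1-x}+\frac v{1-v}\ge\frac{2u}{1-u}$. Therefore
$$(x\partial_x+v\partial_v)\log F=-\frac x{1-x}-\frac v{1-v}+\frac{4u^2}{1-u^2}\le-\frac{2u}{1+u}<0. \tag{11}$$
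So $F(x,x/\psi)$ strictly decreases from $1$. Its limit is $0$ if $\psi\ne1$. If $\psi=1$, it equals $(1+x)^{-2}$ and its limit is $1/4$. ∎

*Proof of Theorem 3.* If $\psi=1$ and $\rho\ge3$, Lemmas 5 and 6 give $t_{\rm opt}\ge t_1$ with high probability for every fixed $\zeta_1>0$. This is the first claim.

Otherwise, take $\zeta_1<\zeta_*$. The sign change in Lemma 6 and the uniform convergence in Lemma 5 give $\zeta(t_{\rm opt})\to\zeta_*$ in probability. Thus $t_{\rm opt}-\log(1/a)\to-\frac12\log\zeta_*$.

Since $x=u\sqrt\psi$ and $v=u/\sqrt\psi$, the equation $F=1-c$ is (1). It has no other root in $(0,1)$, because its left side is nonpositive when $\min(\sqrt\psi,1/\sqrt\psi)\le u<1$. Finally,
$$\zeta_*=\frac{(1-c)(1-u^2)^2\sqrt\psi}{u},$$
which gives the formula for $T_\rho$. ∎

### A.3 Proofs of Theorem 4 and Proposition 1

*Proof of Theorem 4.* By (11), the curve $F=1-c$ in $(0,1)^2$ is smoothly parametrized by $\psi=x/v$. On it, $2T_\rho=\log v-\log(1-x)-\log(1-v)$. Put
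$$F_1=x\partial_x\log F=\frac{x(2v-1-xv)}{(1-x)(1-xv)},\qquad F_2=v\partial_v\log F=\frac{v(2x-1-xv)}{(1-v)(1-xv)}.$$
In the coordinates $(\log x,\log v)$, the vector $(-F_2,F_1)$ is tangent to the curve. By (11), it points towards increasing $\psi$. The derivative of $2T_\rho$ along it is
$$\frac{F_1}{1-v}-\frac{xF_2}{1-x}=\frac{xN}{(1-x)(1-v)(1-xv)},\qquad N=3v-1-xv(3-v).$$
So $T_\rho'$ has the sign of $N$.

If $\psi\ge1$, then $x\ge v$ and $N\le-(1-v)^3<0$. As $\psi\to0$, we have $x\to0$ and $v\to c$, so $N\to3c-1$.

The zeros of $N$ in $(0,1)^2$ are the points
$$x=\frac{3v-1}{v(3-v)},\qquad \frac13<v<1.$$
At these points,
$$F=\frac{(1+v)(3-v)}{16v},\qquad \psi=\frac{3v-1}{v^2(3-v)}=1-\frac{(1-v)^3}{v^2(3-v)}.$$
This value of $F$ strictly decreases from $2/3$ to $1/4$. Hence $T_\rho$ has exactly one critical point if $1/3<c<3/4$, and none otherwise. The values $c=1/3$ and $c=3/4$ correspond to $\rho=1/2$ and $\rho=3$. Together with the signs found above, this proves all the monotonicity claims.

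For the divergence, rewrite (1) as
$$(1-u)^2\big[1+\rho-(1+u)^2\big]=(1+\rho)\,u\,\frac{(\sqrt\psi-1)^2}{\sqrt\psi}.$$
If $\rho\ge3$, this forces $u\to1$ as $\psi\to1$. For $\rho>3$ the bracket has a positive limit, so $1-u\asymp|\psi-1|$. For $\rho=3$ the bracket is $(1-u)(3+u)$, so $1-u\asymp|\psi-1|^{2/3}$. In both cases $T_\rho=-\log(1-u)+O(1)$. ∎

*Proof of Proposition 1.* By Lemma 5 and the proof of Theorem 3, $R(t_{\rm opt})/p\to\mathcal E(\zeta_*)$. By Lemma 6, this is the minimum of (10) over $x$. When $\psi$ increases, the minimizer stays feasible and its value in (10) strictly decreases. Taking $x=c$ gives the limit as $\psi\to\infty$. ∎

## B Technical lemmas

**Lemma 7 (Standard facts).** *Let $G$ be an $N\times N'$ standard Gaussian matrix. Below, $C$ and $c'$ are absolute positive constants.*

*(a) (Marchenko and Pastur, 1967.) Let $N'/N\to\psi\in(0,\infty)$, and let $s_i$ be the $\min(N,N')$ singular values of $G/\sqrt N$. Then $\frac1N\sum_i\delta_{s_i}$ converges weakly in probability to a measure $\mu_\psi$ on $[|1-\sqrt\psi|,1+\sqrt\psi]$, with mass $\min(1,\psi)$ and second moment $\psi$. The density of $\mu_1$ is $\frac1\pi\sqrt{4-s^2}$. For $\zeta>0$, the number $x=\int\frac{s^2}{s^2+\zeta}d\mu_\psi$ satisfies $\zeta x=(1-x)(\psi-x)$.*

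*(b) (Davidson and Szarek, 2001.) $\Pr(\|G\|>\sqrt N+\sqrt{N'}+r)\le e^{-r^2/2}$ for $r>0$.*

*(c) (Rudelson and Vershynin, 2009.) If $N\ge N'$ and $r>0$, then*
$$\Pr\Big(s_{\min}(G)\le r\big(\sqrt N-\sqrt{N'-1}\big)\Big)\le(Cr)^{N-N'+1}+e^{-c'N}.$$

*(d) (The Hanson–Wright inequality with a union bound over a $1/4$-net; see Vershynin, 2018.) If $N\ge N'$ and $Q$ is a fixed symmetric $N\times N$ matrix, then with probability at least $1-2e^{-N'}$,*
$$\|G^\top QG-(\operatorname{tr}Q)I\|\le C\|Q\|\sqrt{NN'}.$$

*(e) Let $\Xi$ be an $N\times N$ GOE matrix with off-diagonal variance $1/N$. Then $\|\Xi\|\to2$ in probability. For $f$ analytic near $[-2,2]$, $\operatorname{tr}f(\Xi)-N\int f\,d\mu_{\rm sc}=O_P(1)$, where $\mu_{\rm sc}$ is the semicircle law (Bai and Yao, 2005).*
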